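# EXACT RATES AND FINITE TERMINATION OF DUAL-VARIABLE ALGORITHMS FOR SPLIT PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary algorithms for split feasibility problems in which finitely many past residuals (dual variables) are fed back linearly. For orbits whose residuals tend to zero, and under Slater's condition, the worst linear rate over all closed convex sets is determined by half-spaces: it is the supremum of the roots in $(0,1)$ of an explicit characteristic equation. For nondegenerate methods, and for one-set methods with commuting self-adjoint coefficients, all such orbits stop after finitely many steps if and only if there is no such root. We give three applications, all under Slater's condition. The unmodified Chambolle–Pock algorithm with $\lambda\|A\|^2<1$ finds an exact solution in finitely many steps. The primal-dual fixed point algorithm does so for all convex sets if and only if $\lambda\|A\|^2\le1$, with a dimension-free polynomial bound when $\lambda\|A\|^2<1$. For the algorithm of Zhao, Zong, Muangchoo, Kumam and Cho with projections, $A=I$ and $\gamma=1$, we find the exact termination threshold.

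**Keywords.** Split feasibility problem; Split common fixed-point problem; Dual variable; Finite termination; Slater's condition.

**2020 Mathematics Subject Classification.** 47H09, 47J25, 47N10, 90C25.

## 1. INTRODUCTION

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $F(\cdot)$ denote the fixed point set. The split common fixed point problem (SCFP) of Censor and Segal [6] is to find
$$x\in F(U)\quad\text{with}\quad Ax\in F(T). \tag{1.1}$$
When $U=P_C$ and $T=P_Q$ are metric projections, this is the split feasibility problem [5]. Its standard solver is Byrne's CQ algorithm [3], $x_{k+1}=P_C(x_k-\gamma A^*(I-P_Q)Ax_k)$.

Zhao, Zong, Muangchoo, Kumam and Cho [18] added a dual variable to this algorithm. With a constant step size and $0<\lambda\le1$, their method is
$$\begin{cases}y_k=x_k-\gamma A^*(I-T)Ax_k,\\ v_{k+1}=(I-U)(y_k+(1-\lambda)v_k),\\ x_{k+1}=y_k-\lambda v_{k+1}.\end{cases}\tag{1.2}$$
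They proved weak convergence for suitable averaged mappings and reported that some values $\lambda<1$ outperform the CQ algorithm ($\lambda=1$). Their tables contain isolated drops, such as 14 iterations between neighbouring counts of 179 and 177. This suggests that the iteration sometimes lands exactly in the solution set.

Two related methods attach the dual variable to the constraint $Ax\in F(T)$. For that constraint alone, the primal-dual fixed point algorithm [8, 13] reads
$$v_k=(I-T)\big(Ax_k+(I-\lambda AA^*)v_{k-1}\big),\qquad x_{k+1}=x_k-\lambda A^*v_k. \tag{1.3}$$
For $U=P_C$, the Chambolle–Pock algorithm [7], with $\lambda$ the product of its two step sizes, reads
$$x_{k+1}=P_C(x_k-\lambda A^*v_k),\qquad v_{k+1}=(I-T)\big(v_k+A(2x_{k+1}-x_k)\big). \tag{1.4}$$

What can a dual variable achieve that the CQ algorithm cannot? We show that under Slater's condition it can make the algorithm stop at an exact solution, for arbitrary convex sets and in any dimension. We treat a class of methods that contains (1.2)–(1.4) and allows any number of sets and of stored residuals. Among orbits with residuals tending to zero, the worst rate of each method is computed from half-spaces (Theorem 3.1). Under either of two additional hypotheses, half-spaces also decide finite termination (Theorem 3.2). The rate theorem extends to the SCFP for directed operators that agree with projections to first order. It does not extend to all averaged mappings.

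Earlier termination theorems for unmodified splitting methods use special geometry. Spingarn [17] treated linear inequalities. Bauschke, Dao, Noll and Phan [2] treated the Douglas–Rachford algorithm for an affine subspace and a locally polyhedral set, and for a hyperplane and an epigraph; see also [1, 16]. The reflection method of Motzkin and Schoenberg [14] is a classical precursor. For general convex constraints, termination is usually enforced by inserting overrelaxation parameters; see [12] and its references. We know of no earlier criterion for a whole class of stationary methods on arbitrary convex sets.

Several ideas are borrowed. Positive combinations of iterates in a pointed cone appear in [17] and [2, Lemma 2.4]. Our exponential weights come from the classical Pringsheim argument. The criterion is a nonlinear counterpart of the positive-root test in oscillation theory [10], and a related finite-or-exponential alternative is known for dry friction [4]. Lemma 2.2 is in the spirit of the theory of semimonotone matrices [9], and the final count in Theorem 4.2 follows the perceptron argument [15].

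Section 2 contains the tools. Section 3 proves the general theorems, and Section 4 applies them to (1.2)–(1.4). Section 5 gives examples showing the limits of the results.

## 2. PRELIMINARIES

We write $\mathbb B(c,r)$ for a closed ball and $N_S(p)$ for the normal cone to a convex set $S$ at $p$.

**Definition 2.1.** A mapping $T$ is *directed* if $F(T)\neq\emptyset$ and $\langle u-Tu,c-Tu\rangle\le0$ for all $u$ and all $c\in F(T)$.

The set $F(T)$ is then closed and convex, and
$$\mathbb B(c,r)\subset F(T)\quad\Longrightarrow\quad\langle u-Tu,Tu-c\rangle\ge r\|u-Tu\|. \tag{2.1}$$

**Definition 2.2.** A directed mapping $T$ is a *first-order projection* if, for every norm convergent sequence $\{u_k\}$ with $u_k-Tu_k\to0$, there are $\varepsilon_k\to0$ such that
$$\operatorname{dist}(Tu_k,F(T))\le\varepsilon_k\|u_k-Tu_k\|.$$

This class contains the metric projections. It is stable under finite products and under the rescaling $T\mapsto tT(\cdot/t)$, $t>0$.

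It also contains the subgradient projection $Tu=u-f(u)_+\nabla f(u)/\|\nabla f(u)\|^2$ (with $Tu=u$ when $f(u)\le0$) of a continuously differentiable convex function with $f(c)<0$ for some $c$. Indeed, continuity of $\nabla f$ gives $f(Tu_k)_+=o(\|u_k-Tu_k\|)$, and convexity gives $\operatorname{dist}(y,F(T))\le f(y)_+\|y-c\|/|f(c)|$.

**Definition 2.3.** Let $\{\sigma_k\}_{k\ge0}$ be nonnegative and nonincreasing, and let $\rho\in[0,1]$. An *$(\varepsilon,\rho)$-mean* is a map $\Lambda(\xi)=\sum_k\mu_k\xi_k$ with $\mu_k\ge0$, $\mu_{-1}=0$ and
$$\sum_k\mu_k\sigma_k=1,\qquad\sum_k|\mu_{k-1}-\rho\mu_k|\,\sigma_k\le\varepsilon .$$

If $\|\xi_k\|\le\sigma_k$ for all $k$, then reindexing and induction on $j$ give
$$\|\Lambda(\xi)\|\le1,\qquad\|\Lambda(\xi_{\cdot+j})-\rho^j\Lambda(\xi)\|\le j\varepsilon\quad(j\ge0). \tag{2.2}$$
Here and below, $0^0=1$.

**Lemma 2.1.** *Let $0<\varepsilon\le\frac12$.*

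(i) *If all $\sigma_k>0$ and $\vartheta=\limsup\sigma_k^{1/k}$, then for every $n$ there is an $(\varepsilon,\vartheta)$-mean supported in $[n,\infty)$.*

(ii) *There is an absolute constant $c_0$ with the following property. Every interval $J$ of at least $c_0\varepsilon^{-2}\log(1/\varepsilon)$ integers on which $\sigma_k>0$ supports an $(\varepsilon,\rho)$-mean for some $\rho\in[0,1]$.*

*Proof.* If $\sigma_{k+1}\le\varepsilon\sigma_k$ and $\sigma_k>0$, the single weight $\mu_k=1/\sigma_k$ is an $(\varepsilon,0)$-mean. This proves (i) when $\vartheta=0$.

Let $\vartheta>0$ and $\eta=\varepsilon/3$. Choose $\rho\in(\vartheta,\vartheta+\eta)$ with $(1-\eta)\rho<\vartheta$, and put $\tau_l=\sum_{k\ge l}\rho^{-k}\sigma_k<\infty$. If $\rho^{-l}\sigma_l>\eta\tau_l$ for all $l\ge n$, then $\tau_{l+1}\le(1-\eta)\tau_l$, and hence $\vartheta\le(1-\eta)\rho$. This is false, so $\rho^{-l}\sigma_l\le\eta\tau_l$ for some $l\ge n$. The weights $\mu_k=\rho^{-k}/\tau_l$, $k\ge l$, satisfy
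$$\sum_k|\mu_{k-1}-\vartheta\mu_k|\sigma_k\le\rho\eta+(\rho-\vartheta)\le\varepsilon .$$

For (ii), the first observation lets us assume that $d_k=\log(\sigma_k/\sigma_{k+1})\in[0,\log(1/\varepsilon)]$ on $J$. Put $h=\lceil6/\varepsilon\rceil$ and $n=\lceil h^2\log(1/\varepsilon)\rceil$, and choose $c_0$ so that $|J|>n+h$. For $t$ among the first $n$ points of $J$ and $0\le j<h$, define
$$\rho_t=\Big(\frac{\sigma_{t+h}}{\sigma_t}\Big)^{1/h},\qquad g_t(j)=\log\frac{\rho_t^j\sigma_t}{\sigma_{t+j}}=\frac1h\sum_{i=0}^{j-1}\sum_{i'=0}^{h-1}(d_{t+i}-d_{t+i'}).$$
When summed over $t$, each difference telescopes to at most $h\log(1/\varepsilon)$. Thus $\sum_tg_t(j)\le n$ for every $j$, and some $t$ satisfies $h^{-1}\sum_jg_t(j)\le1$. By Jensen's inequality,
$$\tau:=\sum_{j<h}\rho_t^{-j}\sigma_{t+j}\ge h\sigma_t/3 .$$
The weights $\mu_{t+j}=\rho_t^{-j}/\tau$, $0\le j<h$, have error $2\rho_t\sigma_t/\tau\le6/h\le\varepsilon$. $\square$

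We use the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [11] in the following form. If $F_1,\dots,F_n$ are closed subsets of the standard simplex and every point $\beta$ of the simplex lies in some $F_i$ with $\beta_i>0$, then $\bigcap_iF_i\ne\emptyset$.

**Lemma 2.2.** *Let $Z(\rho)$, $\rho\in[\vartheta,1]$, be a continuous family of real square matrices. Suppose that all row sums of $Z(\vartheta)$ are nonpositive and that $\alpha^{\mathsf T}Z(1)\alpha>0$ for all nonzero $\alpha\ge0$. Then there are $\rho\in[\vartheta,1)$ and a nonzero $\alpha\ge0$ with $\alpha_i(Z(\rho)\alpha)_i=0$ for all $i$.*

*Proof.* Let $E$ be the set of $\rho$ for which some $\alpha$ in the simplex satisfies $\alpha_i(Z(\rho)\alpha)_i\le0$ for all $i$. This set is closed, contains $\vartheta$ and omits $1$. Let $\rho=\max E$, and choose a corresponding $\alpha$ with minimal support $J$.

Every $\beta$ in the face spanned by $J$ has an index $i$ with $\beta_i>0$ and $(Z(\rho)\beta)_i\ge0$, since otherwise a slightly larger number would belong to $E$. By the KKM lemma, some $\beta$ in this face has $(Z(\rho)\beta)_i\ge0$ for all $i\in J$.

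Take the largest $t$ with $\alpha-t\beta\ge0$. This vector has smaller support than $\alpha$, and $Z(\rho)(\alpha-t\beta)\le0$ on $J$. Minimality forces $\alpha=t\beta$. Hence $Z(\rho)\alpha=0$ on $J$. $\square$

## 3. EXACT RATE THEOREMS

Let $H$ and $\mathbf H=H^1\times\dots\times H^m$ be real Hilbert spaces. Superscripts denote blocks. Let $B=(B^1,\dots,B^m):H\to\mathbf H$ be bounded and linear. Let $T=T^1\times\dots\times T^m$, where each $T^i$ is a first-order projection with fixed point set $S^i$. We seek a point of
$$\Gamma=\{x\in H:B^ix\in S^i\text{ for all }i\}.$$

A *method* consists of $B$ and bounded linear operators $K_0,\dots,K_\ell$ on $\mathbf H$, with $K_0$ strictly block lower triangular. An *orbit* starts from arbitrary $x_0,v_{-1},\dots,v_{-\ell}$ and satisfies
$$\begin{cases}u_k=Bx_k+\sum_{j=0}^{\ell}K_jv_{k-j},\\ v_k=(I-T)u_k,\\ x_{k+1}=x_k-B^*v_k.\end{cases}\tag{3.1}$$
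The blocks of $v_k$ are computed one after another. We put $p_k=Tu_k$. The orbit *terminates* if $v_k=0$ for all large $k$; then $x_k$ is eventually constant and belongs to $\Gamma$.

Step sizes are absorbed by rescaling $B^i$ and $T^i$. For example, (1.2) corresponds to $B=(\sqrt\gamma A,\sqrt\lambda I)$ and the residuals $(\sqrt\gamma(I-T)Ax_k,\sqrt\lambda v_{k+1})$. Its only nonzero feedback blocks are $K_0^{21}=-\sqrt{\gamma\lambda}A^*$ and $K_1^{22}=(1-\lambda)I$.

*Slater's condition* means that, for some $z\in H$ and $r>0$,
$$\mathbb B(B^iz,r)\subset S^i\qquad(i=1,\dots,m). \tag{3.2}$$
The *characteristic operator* of the method is
$$\Phi(\rho)=BB^*+(1-\rho)\Big(\sum_{j=0}^\ell\rho^{-j}K_j-I\Big)=:\sum_{j=-\ell}^{1}\rho^j\Phi_j .$$
It does not depend on $T$.

**Definition 3.1.** Let $s>0$. A nonzero $V\in\mathbf H$ is *$s$-admissible* if some unit vector $d\in H$ satisfies $\langle V^i,B^id\rangle\ge s\|V^i\|$ for all $i$. A number $\rho\in(0,1)$ is an *$s$-root* if some $s$-admissible $V$ satisfies
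$$\langle V^i,(\Phi(\rho)V)^i\rangle=0\qquad(i=1,\dots,m). \tag{3.3}$$
Let $\rho^*(s)$ be the supremum of the $s$-roots, with $\sup\emptyset=0$. The words *admissible* and *root* mean "for some $s>0$".

Every $s$-admissible $V$ satisfies $\langle V,\Phi(1)V\rangle=\|B^*V\|^2\ge s^2\|V\|^2$. Since $\Phi$ is norm continuous at $1$, we have $\rho^*(s)<1$.

The next result extracts a geometric mode from a nonterminating orbit. We write $V^{[i]}$ for $V$ with all blocks except the $i$th replaced by zero.

**Proposition 3.1.** *Consider a nonterminating orbit with $\sum_k\|v_k\|<\infty$. Put $x^*=\lim x_k$ and $\vartheta=\limsup\|v_k\|^{1/k}$. Suppose that, for some $d_0\in H$,*
$$\langle v_k,Bd_0\rangle\ge\|v_k\|\quad\text{for all large }k. \tag{3.4}$$
*Then there is $V$ with $B^*V\ne0$ and $V^i\in N_{S^i}(B^ix^*)$ for all $i$, which has the following property.*

*Let $i$ and the integer $a$ satisfy $\Phi_j^*V^{[i]}=0$ for all $j<-a$. If $a<0$, assume also that $T^i$ is a metric projection. Then the polynomial*
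$$\rho\mapsto\rho^a\langle V^i,(\Phi(\rho)V)^i\rangle$$
*is nonpositive at $\rho=\vartheta$.*

*Proof.* Put
$$w_k=\sum_{j\ge k}v_j,\qquad\sigma_k=\sum_{j\ge k}\|v_j\|>0.$$
Then $\|w_k\|\le\sigma_k$ and $\limsup\sigma_k^{1/k}=\vartheta$. Since $x_k-x^*=B^*w_k$ and $v_k=w_k-w_{k+1}$, the recursion (3.1) gives
$$p_k-Bx^*=\sum_{j=-\ell}^1\Phi_jw_{k+j}. \tag{3.5}$$
In particular, $u_k\to Bx^*$ and $p_k\to Bx^*$. Definition 2.2 then gives $x^*\in\Gamma$.

First, we construct $V$. For $n\ge2$, Lemma 2.1(i) provides a $(1/n,\vartheta)$-mean $\Lambda_n$ supported in $[n,\infty)$. By (2.2), along a subsequence,
$$\Lambda_n(w_{\cdot+j})\rightharpoonup\vartheta^jV\quad\text{for every }j\ge0. \tag{3.6}$$
Summing (3.4) gives $\langle w_k,Bd_0\rangle\ge\sigma_k$ for large $k$. Hence $\langle B^*V,d_0\rangle\ge1$, so the weak limit does not vanish.

Next, let $c\in S^i$. Since $T^i$ is directed,
$$\langle v_k^i,c-B^ix^*\rangle\le\langle v_k^i,p_k^i-B^ix^*\rangle=o(\|v_k\|).$$
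Thus $\langle w_k^i,c-B^ix^*\rangle\le o(\sigma_k)$. Applying $\Lambda_n$ and passing to the limit, we get $V^i\in N_{S^i}(B^ix^*)$.

Finally, we test the orbit against this fixed normal vector:
$$\langle V^i,p_k^i-B^ix^*\rangle\le\|V^i\|\operatorname{dist}(p_k^i,S^i)\le\varepsilon_k\|v_k\|.$$
Here $\varepsilon_k\to0$, and $\varepsilon_k=0$ for a metric projection. Replace $k$ by $k+a$ and use (3.5). This gives
$$\sum_{j\ge-a}\langle\Phi_j^*V^{[i]},w_{k+a+j}\rangle\le\varepsilon_{k+a}\|v_{k+a}\|=o(\sigma_k).$$
All shifts $a+j$ on the left are nonnegative. Applying $\Lambda_n$ and using (3.6), we obtain
$$\sum_{j\ge-a}\vartheta^{a+j}\langle V^{[i]},\Phi_jV\rangle\le0,$$
as required. $\square$

**Theorem 3.1.** *Fix a method and $s>0$.*

(i) *Assume (3.2), and consider an orbit with $v_k\to0$. Then $\sum_k\|v_k\|<\infty$ and $x_k$ converges in norm to some $x^*\in\Gamma$. If $s\|x^*-z\|\le r$, then*
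$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\limsup_{k\to\infty}\|v_k\|^{1/k}\le\rho^*(s).$$

(ii) *Let $\rho$ be an $s$-root. There is a problem in which each $T^i$ is the projection onto a half-space or the whole space, together with an orbit converging to a point $x^*$, such that:*

- *(3.2) holds with $r=s\|x^*-z\|$;*
- *$x_k\notin\Gamma$ for every $k$;*
- *$\|v_k\|$ and $\|x_k-x^*\|$ are positive multiples of $\rho^k$.*

*Thus $\rho^*(s)$ is the exact worst rate among the orbits in* (i).

*Proof.* (i) By (2.1), $\langle v_k,p_k-Bz\rangle\ge r\|v_k\|$. Also $p_k-Bx_k\to0$. Hence, for large $k$,
$$\|x_{k+1}-z\|^2=\|x_k-z\|^2-2\langle v_k,B(x_k-z)\rangle+\|B^*v_k\|^2\le\|x_k-z\|^2-r\|v_k\|.$$
This proves summability and norm convergence, and Definition 2.2 gives $x^*\in\Gamma$. Since $p_k\to Bx^*$, condition (3.4) holds with $d_0=2(x^*-z)/r$.

The first asserted inequality follows from $x_k-x^*=B^*\sum_{j\ge k}v_j$. For the second, we may assume that $\vartheta=\limsup\|v_k\|^{1/k}>0$. Take $V$ from Proposition 3.1. Normality and (3.2) give
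$$\langle V^i,B^i(x^*-z)\rangle\ge r\|V^i\|,$$
so $V$ is $s$-admissible. For the indices with $V^i\neq0$, put
$$Z(\rho)_{il}=\langle V^{[i]},\Phi(\rho)V^{[l]}\rangle .$$
Proposition 3.1 with $a=\ell$ shows that the row sums of $Z(\vartheta)$ are nonpositive. For nonzero $\alpha\ge0$, the vector $V_\alpha=\sum_i\alpha_iV^{[i]}$ is $s$-admissible, so
$$\alpha^{\mathsf T}Z(1)\alpha=\|B^*V_\alpha\|^2>0.$$
Lemma 2.2 gives $\rho\in[\vartheta,1)$ and $\alpha$ such that $V_\alpha$ satisfies (3.3). Hence $\vartheta\le\rho^*(s)$.

(ii) Take $V$ and $d$ as in Definition 3.1, and put
$$S^i=\{y:\langle V^i,y\rangle\le0\},\qquad v_k=\rho^kV,\qquad x_k=\frac{\rho^k}{1-\rho}B^*V .$$
Then $x_{k+1}=x_k-B^*v_k$ and $u_k-v_k=\rho^k\Phi(\rho)V/(1-\rho)$. By (3.3), the $i$th block of the last vector is orthogonal to $V^i$. Therefore $(I-P_{S^i})u_k^i=v_k^i$, and we have an orbit with limit $x^*=0$. Condition (3.2) holds with $z=-d$ and $r=s$. Finally, $\langle V,Bx_k\rangle>0$, so $x_k\notin\Gamma$. $\square$

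Negative and complex solutions of the characteristic equation therefore play no role. If there is no root, every orbit in (i) converges faster than any geometric sequence. To obtain termination we must also examine $\rho=0$.

**Definition 3.2.** A method is *nondegenerate* if there are integers $a_i$ such that $\Psi(\rho)=\operatorname{diag}(\rho^{a_i})\Phi(\rho)$ is a polynomial and no admissible $V$ satisfies $\langle V^i,(\Psi(0)V)^i\rangle\le0$ for all $i$.

**Theorem 3.2.** *Suppose that either*

(a) *the method is nondegenerate, or*

(b) *$m=1$ and $BB^*,K_1,\dots,K_\ell$ are commuting self-adjoint operators.*

*Then the following are equivalent.*

(i) *For all closed convex sets $S^i$ satisfying Slater's condition, with $T^i=P_{S^i}$, every orbit with $v_k\to0$ terminates.*

(ii) *The same holds whenever each $S^i$ is a half-space or the whole space.*

(iii) *The method has no root.*

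*Proof.* Clearly (i) implies (ii), and (ii) implies (iii) by Theorem 3.1(ii).

Assume (iii), and suppose that an orbit as in (i) does not terminate. By Theorem 3.1 and its proof, Proposition 3.1 applies with $\vartheta=0$ and gives an admissible $V$. In case (a), taking $a=a_i$ contradicts Definition 3.2.

In case (b), a vector $Y$ is admissible exactly when $B^*Y\ne0$. For such $Y$, the function $\langle Y,\Phi(\rho)Y\rangle$ is positive at $1$ and has no zero in $(0,1)$. These vectors are dense, so $\Phi(\rho)$ is positive semidefinite for $0<\rho\le1$.

Let $j_0$ be the least index with $\Phi_{j_0}V\ne0$. It exists because $\Phi(1)V=BB^*V\neq0$. The closed subspace $L=\bigcap_{j<j_0}\ker\Phi_j$ contains $V$ and is invariant under $\Phi_{j_0}$. For $Y\in L$,
$$\langle Y,\Phi_{j_0}Y\rangle=\lim_{\rho\downarrow0}\rho^{-j_0}\langle Y,\Phi(\rho)Y\rangle\ge0 .$$
Thus $\Phi_{j_0}$ is positive semidefinite on $L$, and $\Phi_{j_0}V\ne0$ gives $\langle V,\Phi_{j_0}V\rangle>0$. This contradicts Proposition 3.1 with $a=-j_0$. $\square$

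The next corollary shows that a constraint needs a dual variable of its own unless its operator is very well conditioned.

**Corollary 3.1.** *Suppose that the $(i,i)$ blocks of $K_1,\dots,K_\ell$ vanish and that $0<\|(B^i)^*Y\|<\|Y\|$ for some $Y\in H^i$. Then the method has a nonterminating orbit on a half-space problem satisfying Slater's condition.*

*Proof.* Take $V^i=Y$ and all other blocks zero. Then $1-\|(B^i)^*Y\|^2/\|Y\|^2$ is a root, and Theorem 3.1(ii) applies. $\square$

**Remark 3.1.** Suppose that $\gamma<2/\|A\|^2$ and that $A$ is a matrix with two nonzero singular values whose ratio is at least $\sqrt2$. Then Corollary 3.1 applies to the CQ algorithm, and to (1.2) for every $\lambda$. Algorithms (1.3) and (1.4) avoid this obstruction by storing the residual of $T$.

## 4. FINITE TERMINATION THEOREMS

We now treat (1.2)–(1.4) without assuming that the residuals tend to zero. Throughout, $\lambda>0$.

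**Theorem 4.1.** *Suppose that $Az\in\operatorname{int}F(T)$ for some $z$. Every orbit of (1.3) terminates at a point of $A^{-1}(F(T))$ in each of the following cases:*

(a) *$T$ is a first-order projection and $\lambda\|A\|^2<1$;*

(b) *$T$ is a metric projection and $\lambda\|A\|^2\le1$.*

*If $\lambda\|A\|^2>1$, termination fails for the projection onto some half-space satisfying the same Slater condition.*

*Proof.* After rescaling by $\sqrt\lambda$, algorithm (1.3) is (3.1) with $m=1$, $B=\sqrt\lambda A$ and $K_1=D:=I-BB^*$. Its characteristic operator satisfies
$$M(\rho):=\rho\Phi(\rho)=\rho^2BB^*+(1-\rho)^2D. \tag{4.1}$$

Let $\|B\|\le1$, so that $0\le D\le I$. Let $\mathbb B(Bz,r)\subset S:=F(T)$ in the rescaled space, and put
$$E_k=\|x_k-z\|^2+\langle Dv_{k-1},v_{k-1}\rangle .$$
Using $Bx_k=p_k+v_k-Dv_{k-1}$ and (2.1), we obtain
$$\begin{aligned}E_{k+1}&=\|x_k-z\|^2-2\langle v_k,p_k-Bz\rangle-\|v_k\|^2+2\langle v_k,Dv_{k-1}\rangle\\&\le E_k-2r\|v_k\|.\end{aligned}\tag{4.2}$$
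Hence $v_k\to0$. If $B^*V\neq0$, then $\langle V,M(\rho)V\rangle>0$ for $0<\rho\le1$, so there is no root. Case (b) follows from Theorem 3.2(b).

In case (a), the same strict inequality also holds at $\rho=0$. Condition (3.4) was verified in the proof of Theorem 3.1. Thus Proposition 3.1 with $a=1$ excludes a nonterminating orbit.

If $\|B\|>1$, choose $V$ with $\|B^*V\|>\|V\|$. Then $\langle V,M(\rho)V\rangle$ changes sign in $(0,1)$, and Theorem 3.1(ii) applies. $\square$

**Remark 4.1.** Let $U$ and $T$ be first-order projections, and suppose that some $z\in\operatorname{int}F(U)$ has $Az\in\operatorname{int}F(T)$. Apply (1.3) to the operator $x\mapsto(x,Ax)$ and the mapping $U\times T$, with $\lambda(1+\|A\|^2)<1$. By Theorem 4.1, this solves the SCFP (1.1) exactly in finitely many steps. In the same way, subgradient projections solve every strictly feasible finite system of continuously differentiable convex inequalities.

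For metric projections, the number of steps can be bounded independently of the dimension and of the shape of the set.

**Theorem 4.2.** *In (1.3), let $T=P_Q$, $\mathbb B(Az,r)\subset Q$ and $\lambda\|A\|^2\le1-\delta$, where $0<\delta<1$. Put*
$$R^2=\|x_0-z\|^2+\lambda\|v_{-1}\|^2,\qquad\kappa=\max\Big\{2,\frac{R}{r\sqrt\lambda}\Big\}.$$
*There is an absolute constant $c$ such that $v_k=0$ and $Ax_k\in Q$ for all*
$$k\ge c\,\delta^{-4}\kappa^8\log(\kappa/\delta).$$

*Proof.* We use the rescaled notation of the preceding proof, so that $E_0\le R^2$ and $R\le\kappa r$. Let $w_k$ and $\sigma_k$ be as in Proposition 3.1. By (4.2), $\|x_k-z\|\le R$ and $\sigma_0\le\kappa^2r/2$. Moreover,
$$p_k=Bx_{k+1}+D(v_{k-1}-v_k)\in S. \tag{4.3}$$

First, we prove geometric decay. For $k\ge2$, let $h=\|v_{k-2}\|+\|v_{k-1}\|$. We claim that $\sigma_k\le3\kappa^2h$. If $h=0$, the orbit has stopped. If $h>r/2$, the claim follows from the bound on $\sigma_0$. Otherwise put $\theta=2h/r$ and $z'=(1-\theta)x_k+\theta z$. Since $\|Bx_k-p_{k-1}\|\le h$, convexity gives $\mathbb B(Bz',h)\subset S$. Applying (4.2) with this ball from time $k$ onward, we get
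$$2h\sigma_k\le\theta^2R^2+h^2,$$
which proves the claim. As $h=\sigma_{k-2}-\sigma_k$, it follows that
$$\sigma_k\le\big(1+1/(3\kappa^2)\big)^{-1}\sigma_{k-2}.$$

Set $\varepsilon=\delta/(65\kappa^2)$ and $n=\lceil1/\varepsilon\rceil$. Choose an integer $g=O(\kappa^2\log(1/\varepsilon))$ such that $\sigma_{k+g-1}\le\varepsilon\sigma_k$ for all $k\ge0$. Let $L=\lceil c_0\varepsilon^{-2}\log(1/\varepsilon)\rceil$ and $N=n^2(g+L)$. It suffices to prove that $\sigma_N=0$.

Suppose that $\sigma_N>0$. Divide $[0,N)$ into $n^2$ windows of length $L$, each preceded by a gap of length $g$. By Lemma 2.1(ii), window $a$ supports an $(\varepsilon,\rho_a)$-mean $\Lambda_a$. Put
$$V_a=\Lambda_a(w),\qquad P_a=\Lambda_a(p_{\cdot+1}-Bx^*).$$
By (4.3),
$$p_{k+1}-Bx^*=w_{k+2}-2Dw_{k+1}+Dw_k,\qquad\|p_{k+1}-Bx^*\|\le\sigma_k .$$
Hence (2.2) gives $\|V_a\|\le1$ and $\|P_a-M(\rho_a)V_a\|\le4\varepsilon$.

Next, we compare different windows. Let $k$ lie in window $a$ and $l$ in a later window $b$. Since $v_j\in N_S(p_j)$ and $p_{k+1}\in S$,
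$$\langle w_l,p_{k+1}-Bx^*\rangle\le\sum_{j\ge l}\langle v_j,p_j-Bx^*\rangle\le\sigma_l\sigma_{l-1}\le\varepsilon\sigma_l\sigma_k .$$
Thus $\langle V_b,P_a\rangle\le\varepsilon$.

By the pigeonhole principle, $n$ of the numbers $\rho_a$ lie within $\varepsilon$ of one $\rho\in[0,1]$. On $[0,1]$, the function $M$ is $2$-Lipschitz, and its values are self-adjoint with norm at most $1$. So any two distinct selected windows satisfy $\langle V_b,M(\rho)V_a\rangle\le7\varepsilon$. The average $\bar V$ of the $n$ selected vectors therefore satisfies
$$\langle\bar V,M(\rho)\bar V\rangle\le1/n+7\varepsilon\le8\varepsilon . \tag{4.4}$$

Finally, after the first gap we have $\|p_j-Bx^*\|\le\varepsilon\sigma_0\le r/2$. By (2.1), $\langle v_j,B(x^*-z)\rangle\ge(r/2)\|v_j\|$. Hence $\langle B^*\bar V,x^*-z\rangle\ge r/2$, and
$$\|\bar V\|\ge\|B^*\bar V\|\ge\frac1{2\kappa}.$$
Now (4.1) gives
$$\langle\bar V,M(\rho)\bar V\rangle\ge\frac{\rho^2+\delta(1-\rho)^2}{4\kappa^2}\ge\frac{\delta}{8\kappa^2}>8\varepsilon,$$
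contradicting (4.4). $\square$

In the next two theorems, one of the two sets may have empty interior.

**Theorem 4.3.** *Let $C$ be closed and convex, and let $T$ be a first-order projection. Suppose that $Az\in\operatorname{int}F(T)$ for some $z\in C$ and that $\lambda\|A\|^2<1$. Then every orbit of (1.4) is eventually equal to $(x^*,0)$, where $x^*\in C$ and $Ax^*\in F(T)$.*

*Proof.* After rescaling, we may assume that $\lambda=1$, $\|A\|<1$ and $\mathbb B(Az,r)\subset F(T)$. Put
$$n_k=x_k-A^*v_k-x_{k+1}\in N_C(x_{k+1}),$$
and let $q_{k+1}=T(v_k+A(2x_{k+1}-x_k))$.

First, we prove summability. Consider the inner product associated with the positive definite form
$$\|(x,v)\|_*^2=\|x\|^2-2\langle Ax,v\rangle+\|v\|^2.$$
For $\zeta_k=(x_k-z,v_k)$, the recursion and (2.1) give
$$\langle\zeta_{k+1},\zeta_k-\zeta_{k+1}\rangle_*=\langle n_k,x_{k+1}-z\rangle+\langle v_{k+1},q_{k+1}-Az\rangle\ge r\|v_{k+1}\|.$$
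Thus $\|\zeta_{k+1}\|_*^2+2r\|v_{k+1}\|\le\|\zeta_k\|_*^2$. For $k\ge1$ we have $x_k\in C$, so $\|n_k\|\le\|v_k\|$. Both residuals are therefore summable, $x_k\to x^*$ and $q_k\to Ax^*$. Moreover,
$$\langle v_k,A(x^*-z)\rangle+\langle n_k,x^*-z\rangle\ge\big(r-\|q_k-Ax^*\|-\|x_{k+1}-x^*\|\big)\|v_k\|. \tag{4.5}$$

From $k=1$ onward, the iteration is an orbit of (3.1) with $B=(A,I)$, residuals $(v_k,n_k)$ and
$$K_0=\begin{pmatrix}0&0\\-A^*&0\end{pmatrix},\qquad K_1=\begin{pmatrix}I-AA^*&-A\\0&0\end{pmatrix}.$$
By (4.5), condition (3.4) holds. Writing $X=A^*V+N$, we compute
$$\Phi(\rho)(V,N)=\Big(\rho^{-1}\big[(1-\rho)^2V+(2\rho-1)AX\big],\ \rho X\Big).$$

Suppose that the orbit does not terminate. Apply Proposition 3.1 with $a=1$ in the first block and $a=-1$ in the second. We obtain $(V,N)$ with $X\ne0$ and
$$\langle N,X\rangle\le0,\qquad(1-\vartheta)^2\|V\|^2+(2\vartheta-1)b\le0, \tag{4.6}$$
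where $b=\langle V,AX\rangle$. The first inequality gives $0<\|X\|^2\le b\le\|A\|\|V\|\|X\|$. Hence $b\le\|A\|^2\|V\|^2<\|V\|^2$. But the left side of the second inequality equals
$$(1-\vartheta)^2(\|V\|^2-b)+\vartheta^2b>0,$$
a contradiction. $\square$

Finally, we determine the effect of $\lambda$ in (1.2) for the problem of finding a point of $C\cap Q$.

**Theorem 4.4.** *In (1.2), let $A=I$, $\gamma=1$, $U=P_C$, $T=P_Q$ and $0<\lambda\le1$. Suppose that $z\in Q$ and $\mathbb B(z,r)\subset C$. Then $x_k$ converges in norm to some $x^*\in C\cap Q$, and*
$$\|x^*-z\|^2\le\|x_0-z\|^2+\lambda\|v_0\|^2.$$
*Let $s\in(0,1)$ satisfy $s\|x^*-z\|\le r$, and put*
$$\lambda_s=\frac{4s^2}{(1+s^2)^2},\qquad\chi(\rho)=\lambda s^2\rho+(1-\rho)(1-\lambda-\rho).$$

(i) *If $\lambda<\lambda_s$, the algorithm terminates.*

(ii) *If $\lambda\ge\lambda_s$, then $\limsup\|x_k-x^*\|^{1/k}$ is at most the larger zero of $\chi$. This rate is attained by a line and a half-plane with $s\|x^*-z\|=r$.*

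*Proof.* We have $y_{k+1}=P_Q(y_k-\lambda v_{k+1})$. Put $n_k=y_k-\lambda v_{k+1}-y_{k+1}$ and $c_k=P_C(y_k+(1-\lambda)v_k)$. Substitute $y_k=c_k+v_{k+1}-(1-\lambda)v_k$ in $\langle v_{k+1},y_k-z\rangle$, and use (2.1) together with $2\langle v_k,v_{k+1}\rangle\le\|v_k\|^2+\|v_{k+1}\|^2$. This gives
$$\|y_{k+1}-z\|^2+\lambda\|v_{k+1}\|^2+2\lambda r\|v_{k+1}\|\le\|y_k-z\|^2+\lambda(1-\lambda)\|v_k\|^2 .$$
Also $\|n_k\|\le\lambda\|v_{k+1}\|$, because $y_k\in Q$. The residuals are therefore summable, and the first assertions follow.

The sequence $\{y_k\}$ is an orbit of (3.1) with $B=(\sqrt\lambda I,I)$ and residuals $(\sqrt\lambda v_{k+1},n_k)$. Its nonzero feedback blocks are $K_0^{21}=-\sqrt\lambda I$ and $K_1^{11}=(1-\lambda)I$. Condition (3.4) follows as in (4.5). With $Y=\lambda W+N$,
$$\Phi(\rho)(\sqrt\lambda W,N)=\Big(\sqrt\lambda\,\rho^{-1}\big[\rho Y+(1-\rho)(1-\lambda-\rho)W\big],\ \rho Y\Big).$$

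If the orbit does not terminate, Proposition 3.1 gives $W\in N_C(x^*)$ and $N\in N_Q(x^*)$ with $Y\ne0$ and
$$\langle N,Y\rangle\le0,\qquad\vartheta\langle W,Y\rangle+(1-\vartheta)(1-\lambda-\vartheta)\|W\|^2\le0 .$$
Normality gives $\langle Y,x^*-z\rangle\ge\lambda r\|W\|$, so $\|Y\|\ge\lambda s\|W\|$. Therefore
$$\lambda\langle W,Y\rangle\ge\|Y\|^2\ge\lambda^2s^2\|W\|^2,$$
and $W\neq0$ because $Y\ne0$. It follows that $\chi(\vartheta)\le0$. The discriminant of $\chi$ is $\lambda^2(1+s^2)^2-4\lambda s^2$. This proves (i) and the bound in (ii).

For $\lambda\ge\lambda_s$, the larger zero $\rho$ lies in $(0,1)$. Take $f=(s,\sqrt{1-s^2})$ and
$$Q=\mathbb R\times\{0\},\qquad C=\{x:\langle f,x\rangle\le0\},\qquad z=(-1,0),\qquad r=s.$$
Since $\chi(\rho)=0$, the sequences $v_{k+1}=\rho^kf$ and $y_k=(\lambda s\rho^k/(1-\rho),0)$ form an orbit. It converges to $0$ at rate $\rho$. $\square$

**Remark 4.2.** In the setting of Theorem 4.4, the worst rate is $1-s^2$ for the CQ algorithm and $(1-s^2)/(1+s^2)$ at $\lambda=\lambda_s$. For every smaller positive $\lambda$, the algorithm stops.

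## 5. EXAMPLES

**Example 5.1.** *The bound in Theorem 4.2 must grow at least like $\kappa^2$.* We work in rescaled variables, with $B=\sqrt\lambda I$ on $\mathbb R^{n+1}$ and $0<\lambda<1$.

Choose unit vectors $f_0,\dots,f_n$ whose inner products are $1/(2n)$ for consecutive indices and $-1/(2n)$ for all other distinct indices. Such vectors exist because this Gram matrix has eigenvalues at least $\frac12$. For small $\eta>0$, put $v_k=\eta^{k+1}f_{k+1}$ for $-1\le k<n$, and $v_k=0$ for $k\ge n$. With $w_k=\sum_{j\ge k}v_j$, define
$$x_k=\sqrt\lambda w_k,\qquad p_k=\lambda w_{k+1}+(1-\lambda)(v_{k-1}-v_k),$$
$$S=\{y:\langle f_{k+1},y-p_k\rangle\le0\text{ for }0\le k<n\}.$$

We have $p_k=(1-\lambda)\eta^kf_k+O(\eta^{k+1})$ for $0\le k\le n$, and $p_k=0$ for $k>n$. Thus $\langle f_{k+1},p_k\rangle$ is positive and of order $\eta^k$. The number $\langle f_{k+1},p_j\rangle$ is negative for $j<k$ and is $O(\eta^{k+1})$ for $j>k$. So every $p_j$ belongs to $S$, and $P_S(p_k+v_k)=p_k$. We obtain an orbit with $n$ nonzero steps.

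There is $f$ with $\langle f,f_j\rangle=-1$ for all $j$ and $\|f\|^2\le2(n+1)$. For every $t>0$, we have $\mathbb B(tf,t)\subset S$. Taking $z=tf/\sqrt\lambda$ with $t$ large gives $\kappa^2\le5n/\lambda$. The orbit therefore needs at least $\lambda\kappa^2/5$ steps. The optimal exponent, between $2$ and $8$, is not determined here.

**Example 5.2.** *First-order projections cannot be replaced by arbitrary averaged mappings.* On $\mathbb R$, take $T=\frac12(I+P_{(-\infty,0]})$, $\lambda=1$ and $A=b\in(0,1)$. This mapping is firmly nonexpansive, Slater's condition holds, and the method (1.3) has no root. Nevertheless, $v_k=2^{-k}$ and $x_k=b\,2^{1-k}$ form a nonterminating orbit.

**Example 5.3.** *Hypotheses (a) and (b) of Theorem 3.2 cannot both be omitted, and the strict step size inequality in Theorem 4.3 is needed.* Take $A=I$, $\lambda=1$ and $T=P_Q$ in (1.4). The calculation following (4.6) shows that this method has no root. The sequence $t_k=x_k-v_k$ follows the Douglas–Rachford iteration
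$$t^+=t-P_Ct+P_Q(2P_Ct-t).$$

Let $C$ and $Q$ be the unit discs centred at $(0,-1)$ and $(-1,0)$. Their interiors intersect. For small $\eta>0$, consider the sector
$$\Sigma=\{(\alpha,\beta):0<\beta\le\eta,\ \tfrac34\le\alpha/\beta\le\tfrac43\}.$$
For $t=(\alpha,\beta)\in\Sigma$, Taylor expansion gives
$$P_Ct=\big(\alpha-\alpha\beta,-\tfrac12\alpha^2\big)+O(\beta^3),\qquad t^+=\big(\alpha\beta-\tfrac12\beta^2,\ \alpha\beta-\tfrac12\alpha^2\big)+O(\beta^3).$$
Hence $0<\beta^+\le\beta/2$. The boundary ratios $\alpha/\beta=\frac34$ and $\frac43$ are sent to $\frac8{15}+O(\beta)$ and $\frac{15}8+O(\beta)$, respectively.

Consequently, every path in $\Sigma$ joining its two sides has a subpath whose image is again such a path. Nested parameter intervals give an orbit that stays in $\Sigma$ forever. It converges to $0$, so its residuals tend to zero. However, $x_{k+1}=P_Ct_k$ has positive first coordinate and never belongs to $Q$.
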